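\documentclass[a4paper]{article}

\usepackage[top=2.25cm, bottom=2.25cm, left=2.0cm, right=2.0cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\mini}{\mathop{\mbox{minimize}}}
\newcommand{\lexmin}{\mathop{\mbox{lex-minimize}}}
\newcommand{\subj}{\mathop{\mbox{subject to}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dom}{\mathop{\mathrm{dom}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Network optimization with any number of priority levels\\ in almost-linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the constraints of a network flow problem conflict, it is natural to rank them and to minimize their violations one level after another. With $p$ levels this takes $p$ flow computations, and $p$ may be as large as the network. We show that the factor $p$ can be removed. For separable convex objectives and polynomially bounded integer data, a deterministic algorithm finds an exact lexicographically minimal integer flow in $N^{1+o(1)}$ arithmetic operations, where $N$ is the number of nodes, arcs, and cost terms of all levels together. The algorithm carries one vector of node multipliers through all the levels. At each level, a local constraint generation method finds the capacity constraints that matter, and its work is charged to the progress of the multipliers. For capacitated networks with prioritized balance and arc constraints, a separable convex quadratic objective, and polynomially bounded integer data, we obtain the hierarchically optimal shift and a hierarchically optimal solution to any inverse-polynomial accuracy in almost-linear time. Rank-maximal matchings, fair matchings, and lexicographic bottleneck assignments in bipartite graphs can also be found in almost-linear time, whatever the number of ranks.
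\end{abstract}

\section{Introduction}
The subject of this paper is the problem
\begin{align}
\begin{aligned}
& \mini_{x} && f(x)
\\
& \subj && A_1 x - b_1 = 0, ~ \ldots, ~ A_p x - b_p = 0.
\end{aligned} \tag{$\mathrm{P_0}$} \label{P0}
\end{align}
Here $x$ is a flow on the arcs of a directed graph, and $f$ is a separable convex function whose domain is the box given by the arc capacities. Each row of $A_i$ gives either the net inflow at a node or the flow on one arc. The blocks are listed in decreasing order of priority and may contradict one another. Following Yamakawa, Yamanaka, and Yamashita~\cite{YYY26}, who treat $p=2$, we call $x$ a \emph{hierarchically optimal solution} if it minimizes
\[
\bigl( \Vert A_1x-b_1\Vert^2, \ldots, \Vert A_px-b_p\Vert^2, f(x) \bigr)
\]
lexicographically over $\dom f$. The residuals $b_i-A_ix$ of such a point are unique and form the \emph{hierarchically optimal shift}.
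\par
Without priorities, the behavior of the augmented Lagrangian method on infeasible convex problems has been analyzed in~\cite{CG16,DZ23,ACT25}. The method of~\cite{YYY26} handles two levels for general convex problems. It solves a weighted least-squares problem at every iteration, is analyzed under a Slater condition, and is tested on a network with ranked balance equations. Andrews, Carpentier, and Sathya~\cite{ACS26} use two penalty sequences when the higher level is feasible. In predictive control, Vada et al.~\cite{VSJF01} replace a whole hierarchy by one weighted linear program. A common aim of these works is to avoid solving a separate problem for each level. This raises a quantitative question: \emph{can an entire hierarchy be solved for essentially the price of one level?}
\par
For networks the price of one level is known. A minimum-cost flow with polynomially bounded data can be computed in almost-linear time~\cite{CKL22,BCK23}, and a recent preprint gives a near-linear bound~\cite{NL26}. Treating the levels in turn multiplies this time by $p$. Merging them into one objective produces costs with order $p\log N$ bits, and the running times of these algorithms grow with the bit length. Strongly polynomial algorithms such as~\cite{Or93} have bounds that are at least quadratic on sparse networks. Lexicographic objectives on the sources or sinks alone have a polymatroid structure that parametric methods can exploit~\cite{Me74,GGT89}, but this structure is absent when priorities are attached to arbitrary arcs.
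\par
The dependence on $p$ is already present for bipartite matchings. On $n$ vertices and $m$ edges, the rank-maximal matching algorithm of Irving et al.~\cite{IKMMP06} takes time $O(\min\{n+p,\,p\sqrt n\}\,m)$, and repeated flow computations take time $p\,m^{1+o(1)}$. Fair matchings~\cite{HKMM16} and lexicographic bottleneck assignments~\cite{BR91,SA98} are in a similar position. To our knowledge, no almost-linear bound was known for any of these problems when $p$ is unrestricted.
\par
We answer the question affirmatively for networks with polynomially bounded integer data.
\begin{itemize}
\item First, any sequence of separable convex objectives with polynomially bounded integer values can be minimized lexicographically over the integer flows, exactly and deterministically, in time $N^{1+o(1)}$ (Theorem~\ref{thm:main}). Here $N$ counts the nodes, the arcs, and the cost terms of all levels. This is the size of the input, so the bound is optimal up to the factor $N^{o(1)}$.
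\item Second, for quadratic $f$, problem~\eqref{P0} can be solved to any inverse-polynomial accuracy in almost-linear time, for every $p$ and without a constraint qualification (Corollary~\ref{cor:shift}). The three bipartite matching problems above can be solved exactly in time $m^{1+o(1)}$ (Corollary~\ref{cor:matching}).
\end{itemize}
\par
On average a level may take only $N^{1+o(1)}/p$ time, which may be too little even to write down a flow. We therefore keep an approximate center of the current optimal face, described by node multipliers. The next face always has a nearby point that differs substantially from this center on few arcs in the amortized sense (Theorem~\ref{thm:witness}). The small differences on the other arcs are still too numerous to handle, so they are represented on a tree that approximates all cuts. The tree is inexact and causes capacity violations. An averaging argument shows that $O(\log N)$ rounds of constraint generation remove them (Lemma~\ref{lem:average}).
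\par
Several ingredients are due to others. We use the dynamic data structures of van den Brand et al.~\cite{BCK24} and Chen et al.~\cite{CKL24}. Descent along minimum-ratio cycles originates in~\cite{CKL22}, and Algorithm~\ref{alg:center} adapts the dual method of~\cite{BCK24} for graphs with decreasing capacities. Measuring a residual demand with a cut approximator goes back to Sherman~\cite{Sh13}, and constraint generation with few rounds to Clarkson~\cite{Cl95}, whose argument is different. Piecewise linear models and proximity are used in the manner of Hochbaum and Shanthikumar~\cite{HS90}. The new parts are the amortization over levels, the local method of Section~3.1, and the certification of optimal faces in Section~3.2.
\par
Section~2 states the integer problem and the tools, and analyzes the multipliers. Section~3 presents the algorithm and proves its complexity bound. Section~4 treats~\eqref{P0} and the matching problems.

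\subsection*{Notation}
For a directed graph $(V,E)$, the incidence matrix $A$ has the entry $+1$ at the head and $-1$ at the tail of each arc. A vector $h$ with $Ah=0$ is a circulation. Every circulation has a \emph{conformal decomposition}: it is a positive combination of at most $|E|$ cycles, regarded as $\{0,\pm1\}$-vectors whose signs agree with those of $h$. For $C\subset V$, we write $\one_C$ for its indicator vector and $c(\partial C)$ for the sum of $c_e$ over the arcs with exactly one end in $C$. Absolute values and inequalities between vectors are componentwise, and $a_+\coloneqq\max\{a,0\}$. By Gale's theorem, the system $Ah=g$, $|h|\le c$ is solvable if and only if $|g^\top\one_C|\le c(\partial C)$ for all $C\subset V$. Time means the number of arithmetic operations, comparisons, and evaluations of cost terms; see also Remark~\ref{rem:bits}.

\section{Reference slacks for network problems with priority levels}

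This section first formulates the integer problem and collects the known results that we need. It then introduces the multipliers and bounds their total movement.

\subsection{Lexicographic flow problem and dynamic graph tools}

Let $E_1,\ldots,E_p$ be nonempty subsets of $E$, not necessarily disjoint, and let $G_i(x)\coloneqq\sum_{e\in E_i}g_{i,e}(x_e)$. We study
\begin{align}
\begin{aligned}
& \lexmin_{x\in\Z^E} && (G_1(x),\ldots,G_p(x))
\\
& \subj && Ax=b, ~ l\le x\le \bar l.
\end{aligned} \tag{$\mathrm{L}$} \label{L}
\end{align}
Its size is $N\coloneqq|V|+|E|+\sum_i|E_i|$.

\begin{assumption}\label{ass:data}
Problem~\eqref{L} is feasible, and the following conditions hold for some $U$ bounded by a fixed power of $N$.
\begin{itemize}
\item[(i)] The entries of $b$, $l$, and $\bar l$ are integers in $[-U,U]$.
\item[(ii)] Each $g_{i,e}$ is a convex function on $\Z\cap[l_e,\bar l_e]$ with integer values in $[-U,U]$.
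\end{itemize}
\end{assumption}

We put the problem into a convenient form. By adding arcs of capacity zero, we make the graph connected. We then replace each arc $e=(v,v')$ by a new node $o$ with $b_o=0$ and two \emph{twin} arcs $e=(v,o)$ and $e^-=(v',o)$. The balance equation at $o$ reads $x_{e^-}=-x_e$, so the upper bound of $e$ becomes a lower bound of $e^-$. The feasible region is now the integral polytope
\[
P(l)\coloneqq\{x\in\R^E\colon Ax=b,\ x\ge l\}\subset[-U,U]^E ,
\]
and any arc can be restricted to a subinterval by raising entries of $l$. From now on $V$, $E$, $A$, and $N$ refer to this graph. We may assume that $U\ge N$ and that $N$ is sufficiently large.

Each $g_{i,e}$ is interpolated linearly and continued beyond its range with slopes $-2U$ on the left and $2U$ on the right. Then $G_i$ is convex on $\R^E$, is $2NU$-Lipschitz for $\Vert\cdot\Vert_\infty$, is at least $-NU$ everywhere, and is at most $NU$ on $P(l)$. Since its breakpoints are integers, its minimum over a flow polyhedron with integer data is an integer and is attained at an integer point.

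\begin{lemma}\label{lem:repair}
Suppose that $P(l)\ne\emptyset$, $Ax=b$, and $x\ge l-\alpha\one$ with $\alpha\ge0$. Then some $\hat x\in P(l)$ satisfies $\Vert \hat x-x\Vert_\infty\le N\alpha$.
\end{lemma}
\begin{proof}
Let $\hat x\in P(l)$ be closest to $x$ in the $\ell_1$ norm, and decompose $x-\hat x$ conformally. Each cycle decreases some arc $e$ with $\hat x_e=l_e$, since otherwise $\hat x$ could be moved closer to $x$. The coefficients of the cycles that decrease such an arc sum to $l_e-x_e\le\alpha$. Hence all the coefficients sum to at most $N\alpha$.
\end{proof}

We rely on four known deterministic results. They apply to graphs of size $N^{O(1)}$ in which all data, and the reciprocals of capacities and lengths, are bounded by $N^{O(1)}$. We fix one number $\gamma=N^{o(1)}$ with $\gamma\ge\log^{10}N$ that is valid for all of them. The structures in (F1)--(F3) take amortized time $\gamma$ per initial node or arc, per operation, and per reported arc. Where a source limits the number of updates, the structure is rebuilt periodically.

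\begin{itemize}
\item[(F1)] \emph{Minimum-ratio cuts}~\cite[Definition~5.2 and Section~5]{BCK24}. Consider a graph with capacities $c$, a gradient $g\in\R^V$ with $g^\top\one=0$, and a vector $y\in\R^V$. One may change a capacity, add a multiple of a column of $A$ to $g$, or read an entry of $y$. The structure holds an implicit set $C\subset V$ and returns $g^\top\one_C$ and a number $\lambda\ge c(\partial C)$ with
\[
\frac{g^\top\one_C}{\lambda}\le\frac1\gamma\,\min_{\emptyset\ne C'\subsetneq V}\frac{g^\top\one_{C'}}{c(\partial C')}.
\]
One may then add $\alpha\one_C$ to $y$, where $0<\alpha\le1/\lambda$. For a fixed threshold $\theta$, every arc $e$ for which $c_e(A^\top y)_e$ has changed by at least $\theta$ since it was last inserted or reported is reported. After $k$ additions there have been at most $\gamma k/\theta$ reports.

\item[(F2)] \emph{Tree cut sparsifiers}~\cite[Definition~1.4, Theorem~1.5, and Section~4]{BCK24}. For a graph with changing capacities, one can explicitly maintain a tree $T$ on a superset of $V$, with edge capacities $\kappa$, whose paths have at most $\gamma$ edges. For disjoint $C,C'\subset V$, the minimum capacity of a cut separating them in $T$ is between $1$ and $\gamma$ times the corresponding minimum in the graph.

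\item[(F3)] \emph{Minimum-ratio cycles}~\cite[Section~3]{CKL24}. Consider a graph whose arcs have lengths $\ell>0$ and gradients $g$ and may be inserted and deleted. One can explicitly maintain a forest whose edges are copies of arcs, at most $\gamma$ per arc, and return a closed walk made of at most $\gamma$ forest paths and further arcs. The circulation $\Delta$ of the walk and the sum $\lambda$ of the lengths along it satisfy
\[
\frac{g^\top\Delta}{\lambda}\le\frac1\gamma\,\min\left\{\frac{g^\top\Delta'}{\sum_a\ell_a|\Delta'_a|}\colon \Delta'\ne0 \text{ is a circulation}\right\}.
\]

\item[(F4)] \emph{Minimum-cost flows}~\cite{BCK23}. For a linear minimum-cost flow problem with $k$ arcs and integer data, an integer optimal flow can be found in time $\gamma k$. So can optimal node multipliers, by a shortest path computation in the residual graph, which is again such a problem.
\end{itemize}

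As in~\cite{CKL24}, a flow can be stored on top of (F3) by dynamic trees~\cite{ST83}; see also~\cite[Lemma~3.3]{CKL22}. The flow on an arc is a value kept at the arc plus the values kept at its copies, and a copy hands its value to the arc when it leaves the forest. In time $\gamma^{O(1)}$ we can then read a flow value, add a multiple of $\Delta$, or sum a second set of arc weights along the walk. We report an arc $a$ once the absolute changes at one of these places add up to $\theta/((\gamma+1)\ell_a)$. Thus the flow on an unreported arc has changed by at most $\theta/\ell_a$, and adding $(\theta/\lambda)\Delta$ causes $O(\gamma)$ amortized reports. Finally, the flow can be reset to zero at a cost proportional to the work done since the previous reset. To do so, undo the logged operations of the dynamic trees in reverse order, and then repeat only the links and cuts.

\subsection{Reference slacks via a dual barrier problem}

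We use the parameters
\begin{gather*}
\tau\coloneqq\frac1{8\gamma},\qquad \omega\coloneqq\gamma^{-5},\qquad \rho\coloneqq\gamma^{-7},\qquad \theta\coloneqq\frac{\rho}{8\gamma},
\\
\varepsilon\coloneqq U^{-5},\qquad \eta\coloneqq U^{-9},\qquad \Lambda\coloneqq U^{15},\qquad \beta\coloneqq U^{-26},\qquad \zeta\coloneqq U^{-31}.
\end{gather*}
A change of at most $2N\eta$ in every coordinate changes $G_i$ by at most $\varepsilon$. For $v>0$ and $a>-1$, let
\[
\varphi(v)\coloneqq-\log v+\frac\zeta v,\qquad \sigma(v)\coloneqq-\varphi'(v)=\frac1v+\frac\zeta{v^2},\qquad \psi(a)\coloneqq a-\log(1+a)+\frac{\zeta a^2}{1+a}.
\]
Then $\psi(a)=\varphi(1+a)-\varphi(1)+\sigma(1)a$. The terms containing $\zeta$ serve only to keep all quantities in a polynomial range.

\begin{lemma}\label{lem:barrier}
These functions have the following properties.
\begin{itemize}
\item[(a)] If $\sigma(v)|h|\le1/2$, then $v+h>0$ and $|\sigma(v+h)-\sigma(v)|\le2\sigma(v)^2|h|$.
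\item[(b)] We have $\psi(a)\ge\min\{a^2,1\}/4$. Moreover, $\psi(a)\le2a^2$ if $|a|\le1/2$, and $\psi(a)\le2(1+a)+O(\log N)$ if $1+a\ge\zeta$.
\item[(c)] With ${\cal D}(a',a)\coloneqq\psi(a')-\psi(a)-\psi'(a)(a'-a)\ge0$, we have
\[
\sigma(1+a)|a'-a|\le2{\cal D}(a',a)+\psi(a)+2 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
In (a), $|h|\le v/2$. Since $|\sigma'|\le\sigma^2$, the function $1/\sigma$ is $1$-Lipschitz, which gives the estimate. Item (b) follows directly from the formula for $\psi$. For (c), put $v=1+a$, $v'=1+a'$, and $q=v'/v$. Then
\[
{\cal D}(a',a)=(q-1-\log q)+\frac\zeta v\cdot\frac{(q-1)^2}{q},\qquad \sigma(v)|v'-v|=\Bigl(1+\frac\zeta v\Bigr)|q-1| .
\]
We have $|q-1|\le2(q-1-\log q)+1$ and $|q-1|\le2(q-1)^2/q+1$. Both are trivial for $q\le2$, and for $q>2$ they follow from $q\ge2\log q$ and $2(q-1)\ge q$. It remains to use $\zeta/v=\zeta a^2/v+\zeta(1-a)\le\psi(a)+1$.
\end{proof}

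Optimal faces need not contain strictly feasible points, so we loosen all bounds by $\eta$. For the current $l$, define
\[
d\coloneqq b-A(l-\eta\one),\qquad Q(l)\coloneqq\{u\ge0\colon Au=d\},\qquad x(u)\coloneqq l-\eta\one+u .
\]
Because of the twins, every $u\in Q(l)$ satisfies $u\le3U\one$. For multipliers $y\in\R^V$ with $z\coloneqq A^\top y>0$, the dual barrier function is
\begin{align}\label{eq:D}
D(y)\coloneqq d^\top y+\sum_{e}\varphi(z_e)=\sum_e\bigl(z_eu_e+\varphi(z_e)\bigr)\qquad\forall u\in Q(l).
\end{align}
Its gradient is $d-A\sigma(z)$. Raising $l_e$ by $\alpha$ lowers $D$ by $\alpha z_e$.

Initially $y$ equals $1/U$ at the nodes created for the twins and $0$ elsewhere, so that $z=\one/U$. We store \emph{reference slacks} $c$, initially $c=\sigma(z)$, and run (F1) with capacities $c$, gradient $g=d-Ac$, and threshold $\theta$. Algorithm~\ref{alg:center} is called at the start and whenever $l$ has been raised.

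\begin{algorithm}[htb]
\caption{(Update of the reference slacks)}\label{alg:center}
\begin{algorithmic}[1]
\While{the cut of (F1) satisfies $g^\top\one_C\le-\rho\lambda/\gamma$}
\State Set $y\gets y+(\theta/\lambda)\one_C$. \Comment{Step~1}
\State For each reported arc $e$, set $c_e\gets\sigma(z_e)$ and update $g=d-Ac$. \Comment{Step~2}
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{pro:center}
Suppose that entries of $l$ are raised $O(N)$ times in total, that $l$ stays integral, and that $P(l)$ stays nonempty. Then $D$ never increases, its total decrease is $O(N\log N)$, and all calls of Algorithm~\ref{alg:center} together take time $N\gamma^{O(1)}$. After each call, the following statements hold.
\begin{itemize}
\item[(a)] There is $u^0\in Q(l)$ with $|u^0-c|\le\rho c$.
\item[(b)] Every arc satisfies $U^{-11}\le c_e\le6U$ and $1/2\le c_ez_e\le4$.
\item[(c)] Every $x\in P(l)$ satisfies $\sum_e(x_e-l_e+\eta)/c_e=O(N\log N)$. If $c_e<1/(2N^2)$, then $x_e=l_e$ for all $x\in P(l)$.
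\end{itemize}
\end{proposition}
\begin{proof}
A step has $\sum_ec_e|\Delta z_e|\le\theta$. During it, $z_e$ therefore stays within $2\theta/c_e$ of the value from which $c_e$ was computed, and Lemma~\ref{lem:barrier}(a) gives
\begin{align}\label{eq:drift}
z_e>0,\qquad |\sigma(z_e)-c_e|\le4\theta c_e .
\end{align}
Hence the step changes $D$ by at most $-\theta\rho/\gamma+4\theta^2=-4\theta^2$. The initial value of $D$ is $O(N\log N)$.

Let $x\in P(l)$ and $u=x-l+\eta\one\ge\eta\one$. Since $z_eu_e/2-\log z_e\ge1+\log(u_e/2)\ge\log\eta$, equation~\eqref{eq:D} yields
\begin{align}\label{eq:zu}
0\le\sum_e\Bigl(\frac{z_eu_e}2+\frac\zeta{z_e}\Bigr)\le D(y)+N\log\frac1\eta=O(N\log N).
\end{align}
So $D$ decreases by $O(N\log N)$ in total, and there are $N\gamma^{O(1)}$ steps and reports. By~\eqref{eq:zu}, we always have $\zeta/N^2\le z_e\le U^{11}$. Thus the data of (F1) remain in a polynomial range, and $c_e\ge U^{-11}$.

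When the loop stops, $g^\top\one_{C'}\ge-\rho\,c(\partial C')$ holds for every set $C'$ and for its complement. Gale's theorem gives $h$ with $Ah=d-Ac$ and $|h|\le\rho c$, and $u^0=c+h$ proves (a). It follows that $c_e\le2u^0_e\le6U$. Moreover $1/z_e\le\sigma(z_e)\le12U$, so $\sigma(z_e)z_e=1+\zeta/z_e\in[1,2]$. With~\eqref{eq:drift}, this proves (b). The first part of (c) follows from (b) and~\eqref{eq:zu}. If $c_e<1/(2N^2)$, it shows that $x_e-l_e<1$ on $P(l)$. Then $x_e=l_e$ at every vertex, and hence on all of $P(l)$.
\end{proof}

An arc with $c_e<1/(2N^2)$ is called \emph{fixed}. Now consider a state $(l,y,c)$ reached after a call of Algorithm~\ref{alg:center}, and let $G$ be the next objective, with minimum $G^*$ over $P(l)$. A \emph{witness} for this state and objective is a vector $u\in Q(l)$ together with a set $Z\subset E$ such that
\[
G(x(u))\le G^*+\varepsilon,\qquad u\ge\zeta c,\qquad |u_e-c_e|\le\rho c_e\quad\forall e\notin Z .
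\]
Its \emph{size} is $1+|Z|+\sum_{e\in Z}u_e/c_e$. Witnesses occur only in the analysis. If $x^*$ is a minimizer, then $u=x^*-l+\eta\one$ and $Z=E$ form a witness of size $O(N\log N)$ by Proposition~\ref{pro:center}. The next theorem shows that far smaller witnesses exist on average.

\begin{theorem}\label{thm:witness}
Let $l^{(0)}\le\cdots\le l^{(p)}$ be integer vectors such that $P(l^{(i)})$ is the set of minimizers of $G_i$ over $P(l^{(i-1)})\ne\emptyset$. Suppose that $O(N)$ entries change in total and that Algorithm~\ref{alg:center} is called for each $l^{(i)}$ in turn. Then the state for $l^{(i-1)}$ has a witness for $G_i$ of some size $k_i$, where $\sum_{i=1}^pk_i\le N\gamma^{O(1)}$.
\end{theorem}
\begin{proof}
Let $(l,y,c)$ and $(l',y',c')$ be the states for $l^{(i-1)}$ and $l^{(i)}$, and let $D$ and $D'$ be the values of the dual barrier function in these states. Let $Z$ consist of the arcs whose bound changed or which were reported between the two states. Take $u'\in Q(l')$ with $|u'-c'|\le\rho c'$, and put $u\coloneqq u'+l'-l\in Q(l)$.

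Outside $Z$ we have $u_e=u'_e$ and $c_e=c'_e$. Proposition~\ref{pro:center}(b) gives $u\ge c'/2\ge\zeta c$. Since $x(u)\ge l'-\eta\one$, Lemma~\ref{lem:repair} places $x(u)$ within $N\eta$ of $P(l')$, where $G_i$ is minimal. Thus $(u,Z)$ is a witness.

To bound its size, we use~\eqref{eq:D}:
\[
D-D'=\sum_e\bigl(z_eu_e-z'_eu'_e+\varphi(z_e)-\varphi(z'_e)\bigr).
\]
Let $q$ be the number of steps between the two states. Let $\pi_e$ be the sum, over these steps, of $|\Delta z_e|$ times the reference slack of $e$ at that time. Then $\sum_e\pi_e\le\theta q$. By~\eqref{eq:drift}, $|\varphi(z_e)-\varphi(z'_e)|\le2\pi_e$. For $e\notin Z$ we have $|z_eu_e-z'_eu'_e|\le2c_e|z_e-z'_e|\le2\pi_e$. For $e\in Z$, Proposition~\ref{pro:center}(b) gives $z_eu_e\ge u_e/(2c_e)$ and $z'_eu'_e\le8$. Therefore
\[
\sum_{e\in Z}\frac{u_e}{c_e}\le2(D-D')+16|Z|+8\theta q .
\]
By Proposition~\ref{pro:center}, each of $D-D'$, $|Z|$, and $q$ sums to at most $N\gamma^{O(1)}$ over the levels. Since $p\le N$, the proof is complete.
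\end{proof}

\section{Constraint generation method and its complexity}

In view of Theorem~\ref{thm:witness}, it suffices to solve one level in time nearly proportional to its number of cost terms plus the size of its smallest witness. In Sections~3.1 and~3.2, the state $(l,y,c)$ and the level $i$ are fixed. We write $F\coloneqq E_i$, $G\coloneqq G_i$, and $g_e\coloneqq g_{i,e}$, with $g_e\coloneqq0$ for $e\notin F$. As before, $G^*$ is the minimum of $G$ over $P(l)$, and $u^0$ is the vector of Proposition~\ref{pro:center}(a).

\subsection{Local barrier method for a working set}

Let $W\supset F$ be a \emph{working set} of arcs whose bounds we wish to respect. Put $c^W_e\coloneqq\eta$ for $e\in W$ and $c^W_e\coloneqq c_e$ otherwise. Let $T$ be the tree of (F2) for the capacities $c^W$, with its edges oriented arbitrarily. For $h\in\R^E$, let $Rh$ be the flow on $T$ obtained by sending each $h_e$ along the \emph{tree path} of $e$, that is, the path in $T$ from its tail to its head. Then
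\begin{align}
|h|\le c^W&\ \Longrightarrow\ |Rh|\le\kappa,\label{eq:tree1}
\\
|Rh|\le\kappa&\ \Longrightarrow\ Ah=Ah'\ \text{ for some $h'$ with }|h'|\le\gamma c^W.\label{eq:tree2}
\end{align}
Indeed, if $C$ is the part of $V$ on one side of the tree edge $j$, then $|(Rh)_j|=|\one_C^\top Ah|$ and $c^W(\partial C)\le\kappa_j$. This gives~\eqref{eq:tree1}. If $|Rh|\le\kappa$, then (F2) gives $|\one_C^\top Ah|\le\gamma c^W(\partial C)$ for every $C\subset V$, and Gale's theorem gives~\eqref{eq:tree2}. Every nontrivial cut has capacity in $[U^{-11},U^3]$, so we may truncate $\kappa$ to this range without affecting either implication.

We work with circulations $\xi$ on the graph with arc set $E\cup T$. Such a circulation is determined by its part $\xi_E$, because $\xi_T=-R\xi_E$. We think of $c+\xi_E$ as a slack vector whose balance error is carried by the tree. Put $r\coloneqq R(u^0-c)$. This vector depends only on $d-Ac$, and
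\begin{align}\label{eq:residual}
r+\xi_T=R(u-c-\xi_E)\qquad\forall u\in Q(l).
\end{align}
Up to sign, $r_j$ is a sum of entries of $d-Ac$ over a subtree, so a dynamic forest provides it in logarithmic time. Also $|r_j|\le6NU$.

Let $X$ consist of $F$ and the edges on the tree paths of the arcs in $W$. For $j\in T\setminus X$, the value $(Rh)_j$ does not depend on the entries of $h$ on $W$. Hence~\eqref{eq:tree1} gives
\begin{align}\label{eq:rsmall}
|r_j|\le\rho\kappa_j\qquad\forall j\in T\setminus X.
\end{align}
The penalized objective is
\[
\Phi(\xi)\coloneqq G\bigl(x(c+\xi_E)\bigr)+\Lambda\sum_{e\in F}(-c_e-\xi_e)_++\Lambda\sum_{j\in T\cap X}\bigl(|r_j+\xi_j|-\tau\kappa_j\bigr)_+ .
\]
It has the form $\sum_{a\in X}\Phi_a(\xi_a)$, where each $\Phi_a$ is convex and $2\Lambda$-Lipschitz.

The method proceeds in phases. A phase that starts at $\xi^0$ uses the following linear model of $\Phi$. For $a\in X$, take the smallest interval containing $\xi^0_a$ and $\pm U^4$. Divide it at $\xi^0_a$ and at those points $\xi^0_a\pm\beta(1+1/\gamma)^k$, $k\ge0$, that lie in it. Replace $a$ by one parallel arc, called a \emph{piece}, for each of the $O(\gamma\log N)$ segments. A piece of width $\Omega$ carries a flow $v\in(-\beta,\Omega+\beta)$, initially zero. It adds $v$ to $\xi_a$ if the segment lies to the right of $\xi^0_a$, and subtracts $v$ otherwise. Its unit cost is the difference quotient of $\Phi_a$ over the segment, taken in the direction away from $\xi^0_a$. The model $\widehat\Phi$ is $\Phi(\xi^0)$ plus the total cost of the pieces.

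With $\chi(a)\coloneqq\psi(a)+\psi(-a)$, define the barrier
\[
B\coloneqq\sum_{e\in E\setminus X}\psi\Bigl(\frac{\xi_e}{c_e}\Bigr)+\omega\sum_{j\in T\setminus X}\chi\Bigl(\frac{\xi_j}{\tau\kappa_j}\Bigr)+\omega\sum_{\rm pieces}\chi\Bigl(\frac{2v-\Omega}{\Omega+2\beta}\Bigr).
\]
It is a sum of nonnegative terms $\omega_k\psi(a_k)$. Here $\omega_k\in\{1,\omega\}$, and $a_k$ is an affine function, with slope $m_k$, of the flow on one arc. Given $t>0$, the \emph{gradient} of an arc is the corresponding partial derivative of $\Theta\coloneqq t\widehat\Phi+B$. Its \emph{length} is the sum of $|m_k|\sigma(1+a_k)$ over its terms. The structure (F3) holds these two numbers as they were when the arc was inserted or last reported. Between calls it holds all of $E\cup T$, with the numbers that an arc outside $X$ has at $\xi=0$.

\begin{algorithm}[htb]
\caption{(Local barrier method for a working set $W$ and a budget $w$)}\label{alg:local}
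\begin{algorithmic}[1]
\State Start from $\xi=0$, and put $H\coloneqq\lceil27\log_2U\rceil$.
\For{$h=1,\ldots,H$}
\State Set $t\gets2^hU^{-20}$ and $\xi^0\gets\xi$, and replace the arcs of $X$ by pieces. \Comment{Step~1}
\While{$t\widehat\Phi>t\Phi(\xi^0)-2w$ and the walk of (F3) satisfies $g^\top\Delta\le-\rho\lambda/\gamma$}
\State Add $(\theta/\lambda)\Delta$ to the flow, stopping early if $t\widehat\Phi$ reaches $t\Phi(\xi^0)-2w$. \Comment{Step~2}
\State Update the lengths and gradients of the reported arcs.
\EndWhile
\State Store the values $\xi_a$ for $a\in X$, and delete the pieces. \Comment{Step~3}
\EndFor
\State Output $\nu\coloneqq\Phi(\xi)$ and $Y\coloneqq\{e\in E\setminus W\colon\xi_e<-c_e/2\}$.
\State Reset the flow, and restore the arcs of $X$ and the reported arcs.
\end{algorithmic}
\end{algorithm}

Only the entries of $\xi^0$ on $X$ are stored in Step~1. A phase \emph{stalls} if it ends because the walk fails the test.

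\begin{proposition}\label{pro:local}
Suppose that $1\le w\le N^2$ and $|W|\le w\log^3N$. Then Algorithm~\ref{alg:local} takes amortized time $w\gamma^{O(1)}$, and its output has the following properties.
\begin{itemize}
\item[(a)] $|Y|=O(w\log N)$.
\item[(b)] If $\nu\le NU+1$, there is $\tilde u\in\R^E$ with $A\tilde u=d$, $G(x(\tilde u))\le\nu+\varepsilon$, and
\[
\tilde u_e\ge-\eta\ \ (e\in W),\qquad \tilde u_e\ge-c_e/4\ \ (e\in Y),\qquad \tilde u_e\ge c_e/4\ \ (e\notin W\cup Y).
\]
\item[(c)] If a witness of size at most $w/\gamma$ exists, then $\nu\le G^*+2\varepsilon$.
\end{itemize}
\end{proposition}
\begin{proof}
We begin with two facts about the pieces. Since $|X|\le(\gamma+1)|W|$, a phase has at most $\gamma^3w\le U^3$ pieces, each of width at most $3U^4$. If every piece has $v\in[0,\Omega]$, then their terms satisfy $1+a_k\ge\zeta$. By Lemma~\ref{lem:barrier}(b), in this case
\begin{align}\label{eq:pieces}
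\text{the pieces contribute } O(\omega\gamma^3w\log N)=o(w)\text{ to }B .
\end{align}
In the same case, convexity gives $\Phi(\xi)\le\widehat\Phi$. In general, moving each $v$ into $[0,\Omega]$ changes either side by at most $2\Lambda\beta$ per piece. As $t\le2U^7$, we always have
\begin{align}\label{eq:model}
t\Phi(\xi)\le t\widehat\Phi+1 .
\end{align}

\emph{Running time and item} (a). Let $\tilde\ell_a$ be the stored length of an arc. During a step, its flow stays within $2\theta/\tilde\ell_a$ of the value at which this length was stored. By Lemma~\ref{lem:barrier}(a), the flow stays in the domain of $B$, and the true length and gradient differ from the stored ones by at most $4\theta\tilde\ell_a$. So $\Theta$ decreases throughout the step, and a full step lowers it by at least $\theta\rho/\gamma-4\theta^2=4\theta^2$.

In one phase $t\widehat\Phi$ falls by at most $2w$, so the steps raise $B$ by at most $2w$. Inserting the pieces adds at most $w$ by~\eqref{eq:pieces}, and deleting them cannot raise $B$. Thus at all times
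\begin{align}\label{eq:B}
0\le B\le3Hw=O(w\log N).
\end{align}
Consequently a phase has $O(Hw/\theta^2)$ steps, which gives the time bound. Inequality~\eqref{eq:B} also keeps each $1+a_k$, and hence the data of (F3), in a polynomial range. Every arc of $Y$ contributes at least $1/16$ to $B$, which proves (a). Every such arc has been reported, so $Y$ can be listed within the time bound.

\emph{Item} (b). Since $G\ge-NU$, each violation penalized in $\Phi$ is at most $(2NU+1)/\Lambda\le U^{-12}$. This is at most $\eta/2$ and at most every $\tau\kappa_j$. For $j\in T\setminus X$, the barrier enforces $|\xi_j|<\tau\kappa_j$, and~\eqref{eq:rsmall} applies. Hence $|r+\xi_T|\le2\tau\kappa$. By~\eqref{eq:residual} and~\eqref{eq:tree2}, there is $h'$ with $|h'|\le c^W/4$ such that $\tilde u\coloneqq c+\xi_E+h'$ satisfies $A\tilde u=d$. Now $c_e+\xi_e$ is at least $-\eta/2$ on $F$, positive outside $F$, and at least $c_e/2$ outside $W\cup Y$. This gives the three lower bounds. The bound on $G$ follows from $|h'_e|\le\eta/4$ on $F$.

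\emph{Item} (c). Let $(u,Z)$ be the witness, and put $G_u\coloneqq G(x(u))$. Note that $w\ge\gamma$. We show that at the end of every phase
\begin{align}\label{eq:invariant}
t\,(\Phi(\xi)-G_u)\le w .
\end{align}
In the last phase $t\ge U^7$, so this gives $\nu\le G_u+\varepsilon\le G^*+2\varepsilon$.

We have $\Phi(0)-G_u\le U^{20}$, and $t$ doubles from one phase to the next. By induction, we may therefore assume that $t(\Phi(\xi^0)-G_u)\le2w$. If the phase ends because $t\widehat\Phi$ has fallen by $2w$, then~\eqref{eq:invariant} follows from~\eqref{eq:model}. Suppose that it stalls at $\xi$. By (F3) and the accuracy of the stored data, the true lengths $\ell$ satisfy
\begin{align}\label{eq:stall}
\nabla\Theta^\top\Delta'\ge-2\rho\sum_a\ell_a|\Delta'_a|
\end{align}
for every circulation $\Delta'$ of the graph with pieces.

We construct a good point that differs from $\xi$ on few arcs. Put $\delta\coloneqq\tau/8$ and
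\[
S\coloneqq Z\cup W\cup\{e\in E\colon\max\{|\xi_e|,|\xi^0_e|\}>\delta c_e\}.
\]
By Lemma~\ref{lem:barrier}(b) and~\eqref{eq:B}, $|S|\le w+|W|+24Hw/\delta^2\le\gamma^3w$. Define circulations $\xi^+$ and $\xi'$ on $E\cup T$ by
\[
\xi^+_e\coloneqq\begin{cases}u_e-c_e,&e\in S,\\ (\gamma\xi_e-\xi^0_e)/(\gamma-1),&e\in E\setminus S,\end{cases}
\qquad \xi'\coloneqq\frac1\gamma\,\xi^0+\Bigl(1-\frac1\gamma\Bigr)\xi^+ .
\]
Then $\xi'=\xi$ on $E\setminus S$. Hence $\xi'-\xi$ is supported on $S$ and the tree paths of its arcs.

The vector $u-c-\xi^+_E$ vanishes on $S\supset W$, and elsewhere it is at most $(\rho+2\delta)c_e\le3\delta c_e$ in absolute value. From~\eqref{eq:residual} and~\eqref{eq:tree1} we get $|r+\xi^+_T|\le3\delta\kappa$. So all the penalties vanish at $\xi^+$. Using also~\eqref{eq:rsmall}, we obtain
\begin{align}\label{eq:plus}
\Phi(\xi^+)=G_u,\qquad|\xi^+_j|\le\tau\kappa_j/2\ \ (j\in T\setminus X),\qquad|\xi^+_a|\le U^4\ \ (a\in X).
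\end{align}

For $a\in X$, represent $\xi'_a$ by filling the pieces on the appropriate side of $\xi^0_a$ in order. The model then takes the value of the piecewise linear interpolant of $\Phi_a$ at $\xi'_a$. If $|\xi^+_a-\xi^0_a|\ge\beta$, a division point lies between $\xi'_a$ and $\xi^+_a$. By convexity, the interpolant at $\xi'_a$ is then at most $\gamma^{-1}\Phi_a(\xi^0_a)+(1-\gamma^{-1})\Phi_a(\xi^+_a)$. Otherwise the same bound holds up to $4\Lambda\beta$. Marking the values at this new point with primes, we have
\begin{align}\label{eq:target}
t\,(\widehat\Phi'-G_u)\le\frac{2w}\gamma+1 .
\end{align}

Let $I$ index the barrier terms of the arcs in $S$, of the edges on their tree paths, and of the pieces. Then $|I|=O(\gamma^4w)$, and $a'_k=a_k$ for $k\notin I$. By~\eqref{eq:stall}, Lemma~\ref{lem:barrier}(c), and $4\rho\le\omega$,
\begin{align*}
\Theta'-\Theta&\ge\sum_{k\in I}\Bigl(\omega_k{\cal D}(a'_k,a_k)-2\rho\,\sigma(1+a_k)|a'_k-a_k|\Bigr)
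\\
&\ge-2\rho\sum_{k\in I}(\psi(a_k)+2)\ge-\frac{2\rho}\omega B-4\rho|I|=-o(w).
\end{align*}
Since $\psi\ge0$, it follows that
\begin{align}\label{eq:compare}
t\widehat\Phi\le t\widehat\Phi'+\sum_{k\in I}\omega_k\psi(a'_k)+o(w).
\end{align}
In this sum the pieces contribute $o(w)$ by~\eqref{eq:pieces}. By convexity and~\eqref{eq:B}, the other terms contribute at most $3Hw/\gamma$ plus their values at $\xi^+$. We bound these values by Lemma~\ref{lem:barrier}(b). The arcs of $Z$ give $O((w/\gamma)\log N)$, the arcs of $S\setminus Z$ give at most $2\rho^2|S|$, and the tree edges give at most $\omega|I|$ by~\eqref{eq:plus}. All these quantities are $o(w)$. Now~\eqref{eq:model}, \eqref{eq:target}, and~\eqref{eq:compare} yield $t(\Phi(\xi)-G_u)\le2+o(w)\le w$, which proves~\eqref{eq:invariant}.
\end{proof}

\subsection{Exact optimal faces via constraint generation}

A \emph{trial} with budget $w$, where $|F|\le w\le N^2$, starts from $W=F$ and performs $J\coloneqq\lceil8\log_2U\rceil$ rounds. Each round runs Algorithm~\ref{alg:local}, adds the output set $Y$ to $W$, and updates the tree. By Proposition~\ref{pro:local}(a), $|W|=O(w\log^2N)$, so the hypothesis of that proposition holds in every round. Let $\bar\nu$ be the largest of the $J$ output values. An arc is \emph{free} if it is not fixed and lies outside the final set $W$.

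No single round need produce a feasible flow. However, an arc enters $W$ as soon as it has lost half of its slack, so its bound can be violated substantially in only one round. All earlier rounds leave room to compensate for this violation.

\begin{lemma}\label{lem:average}
If $\bar\nu\le NU+1$, there is $\hat x\in P(l)$ such that $G(\hat x)\le\bar\nu+3\varepsilon$ and $\hat x_e-l_e\ge1/(16N^2)$ for every free arc $e$.
\end{lemma}
\begin{proof}
For $j=1,\ldots,J$, let $u^j$ be the vector given by Proposition~\ref{pro:local}(b) in round $j$. Recall that $u^0\ge c/4$. Define
\[
\bar u\coloneqq\sum_{j=0}^J\alpha_ju^j,\qquad\alpha_0\coloneqq2^{-J},\qquad\alpha_j\coloneqq2^{j-1-J}\quad(j\ge1).
\]
The weights sum to one, and $\alpha_j=\alpha_0+\cdots+\alpha_{j-1}$ for $j\ge1$.

Suppose that $e$ is added to $W$ in round $j$. Then $u^k_e\ge c_e/4$ for $k<j$, $u^j_e\ge-c_e/4$, and $u^k_e\ge-\eta$ for $k>j$. Hence $\bar u_e\ge-\eta$. The same bound holds on $F$. For an arc that is never added, $\bar u_e\ge c_e/4$, which is at least $1/(8N^2)$ if the arc is free.

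By Lemma~\ref{lem:repair}, $G(x(u^0))\le NU+1$. Since $\bar\nu\ge-NU$ and $\alpha_0\le U^{-8}$, convexity gives $G(x(\bar u))\le\bar\nu+2\varepsilon$. Finally $x(\bar u)\ge l-2\eta\one$, so Lemma~\ref{lem:repair} provides $\hat x\in P(l)$ within $2N\eta$ of $x(\bar u)$. This point has both properties.
\end{proof}

The point $\hat x$ is never computed. Instead, the trial ends by solving the relaxation
\begin{align}
\begin{aligned}
& \mini_{x\in\R^E} && G(x)
\\
& \subj && Ax=b, \quad l_e\le x_e\le U ~~ (e\in W), \quad x_e=l_e ~~ (e\notin W \text{ fixed}).
\end{aligned} \tag{$\mathrm{R}_W$} \label{RW}
\end{align}
Its optimal value $\mu$ is an integer, and $\mu\le G^*$ by Proposition~\ref{pro:center}(c). The trial is \emph{accepted} if $\bar\nu\le\mu+1/2$.

\begin{proposition}\label{pro:trial}
If a trial is accepted, then $\mu=G^*$. If a witness of size at most $w/\gamma$ exists, then the trial is accepted.
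\end{proposition}
\begin{proof}
For an accepted trial, $\bar\nu\le G^*+1/2\le NU+1$. Lemma~\ref{lem:average} gives $G^*\le\bar\nu+3\varepsilon<\mu+1$. Since $\mu$ and $G^*$ are integers, they are equal.

Suppose that the witness exists. Then $\bar\nu\le G^*+2\varepsilon$ by Proposition~\ref{pro:local}(c), so it suffices to show that $\mu=G^*$. Otherwise some feasible point $x$ of~\eqref{RW} has $G(x)\le G^*-1$. Let $\hat x$ be as in Lemma~\ref{lem:average}. Decompose $x-\hat x$ conformally and discard the cycles that avoid $W$. This changes $x$ only on free arcs, and afterwards $\Vert x-\hat x\Vert_\infty\le\sum_{e\in W}|x_e-\hat x_e|\le2NU$. With $\alpha\coloneqq1/(32N^3U)$, the point $\hat x+\alpha(x-\hat x)$ therefore belongs to $P(l)$. Its value is at most $G^*+5\varepsilon-\alpha<G^*$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:face}
Problem~\eqref{RW} can be solved in amortized time $|W|\gamma^{O(1)}$. If $\mu=G^*$, then in the same time one can raise entries of $l$ to obtain an integer vector $l'$ such that $P(l')$ is the set of minimizers of $G$ over $P(l)$. Over all levels, $O(N)$ entries are raised.
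\end{lemma}
\begin{proof}
Contracting the free arcs and deleting the fixed arcs outside $W$ turns~\eqref{RW} into a flow problem with arc set $W$. To write it down, we need the components of the graph of free arcs that meet $W$, and the sum of $b-Al$ over each of them. A dynamic connectivity structure~\cite{HLT01} supplies these in polylogarithmic amortized time per query and per change of $c$, $l$, or $W$.

We solve the contracted problem with (F4). Starting from a feasible integer flow $x$, interpolate each $g_e$ at $x_e$ and at those points $x_e\pm2^k$, $k\ge0$, that lie in $[l_e,U]$. After the costs are scaled to integers, this is a linear problem with $O(|W|\log N)$ arcs. Let $x^*$ be an integer optimum of the contracted problem. An interpolation point lies between $(x_e+x^*_e)/2$ and $x^*_e$, so the interpolated cost of $(x+x^*)/2$ is at most $(G(x)+G(x^*))/2$. Thus an integer optimum of the linear problem at least halves the optimality gap. After $O(\log N)$ repetitions, $x$ is optimal.

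The interpolant built at this $x$ agrees with $g_e$ near $x_e$. Hence optimal node multipliers of its linear problem are also optimal for the contracted problem. Let $\pi_e$ be their difference along $e$. A feasible point of~\eqref{RW} is optimal exactly when, for each $e\in W$, its coordinate $x_e$ minimizes $g_e(x_e)-\pi_ex_e$ over $[l_e,U]$. These minimizers form an interval with integer endpoints, which is found by binary search. If $\mu=G^*$, imposing the intervals through the lower bounds of $e$ and its twin gives the required $l'$.

The arcs of $F$ cause at most $2|F|$ changes. For $e\notin F$, the interval is either all of $[l_e,U]$ or a single point. The first case changes nothing. In the second case the bounds of $e$ and its twin determine $x_e$, so they are never raised again. The total number of changes is therefore $O(N)$.
\end{proof}

\subsection{The complete method}

\begin{algorithm}[htb]
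\caption{(Constraint generation method for problem~\eqref{L})}\label{alg:main}
\begin{algorithmic}[1]
\State Initialize $y$ and $c$, run Algorithm~\ref{alg:center}, and build the remaining structures with $W=\emptyset$.
\For{$i=1,\ldots,p$}
\State Run trials with $w=|E_i|,\,2|E_i|,\,4|E_i|,\ldots$ until one is accepted. \Comment{Step~1}
\State Replace $l$ by the vector $l'$ of Lemma~\ref{lem:face}, and set $W\gets\emptyset$. \Comment{Step~2}
\State Run Algorithm~\ref{alg:center}, and pass the changes of $l$ and $c$ to the other structures. \Comment{Step~3}
\EndFor
\State Output an integer point of $P(l)$, found with (F4).
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:data}, and for every number $p$ of levels, Algorithm~\ref{alg:main} deterministically computes an exact optimal solution of problem~\eqref{L} in time $N^{1+o(1)}$.
\end{theorem}
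\begin{proof}
Every level has a witness of size $O(N\log N)$. By Proposition~\ref{pro:trial}, Step~1 therefore ends with a budget $w=O(\gamma N\log N)\le N^2$. By Proposition~\ref{pro:trial} and Lemma~\ref{lem:face}, Step~2 replaces $P(l)$ by the set of minimizers of $G_i$ over it, and this set is again a nonempty integral polytope. By induction, the integer points of the final polytope are the optimal solutions of~\eqref{L}.

By Lemma~\ref{lem:face}, the bounds generated in this run satisfy the hypotheses of Proposition~\ref{pro:center} and Theorem~\ref{thm:witness}. Let $k_i$ be the witness sizes given by that theorem. The witness for level $i$ is defined through the state reached after this level. This causes no circularity, because Proposition~\ref{pro:trial} requires only that a witness exist, and the trials do not alter $(l,y,c)$. Hence every rejected trial at level $i$ has $w<\gamma k_i$. The budgets of all trials thus sum to
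\[
O\Bigl(\sum_{i=1}^p\bigl(|E_i|+\gamma k_i\bigr)\Bigr)\le N\gamma^{O(1)}.
\]

A trial with budget $w$ makes $J$ calls of Algorithm~\ref{alg:local} and solves one problem~\eqref{RW}. It also makes $O(w\log^2N)$ insertions into $W$, which are undone afterwards. Each change of $W$, $c$, or $l$ costs amortized time $\gamma^{O(1)}$, including the resulting changes of the tree and their transfer to (F3). So a trial takes amortized time $w\gamma^{O(1)}$. All executions of Step~3 take time $N\gamma^{O(1)}$ by Proposition~\ref{pro:center}. The total is $N\gamma^{O(1)}=N^{1+o(1)}$.
\end{proof}

\begin{remark}\label{rem:bits}
Theorem~\ref{thm:main} counts arithmetic operations, but the method does not encode the priorities in long numbers. All its quantities are bounded by $N^{O(1)}$, all its tolerances are at least $N^{-O(1)}$, and these exponents do not depend on $p$. The weights $\sigma_i$ of a scalarized objective $\sum_i\sigma_iG_i$, by contrast, may have to span a range exponential in $p$.
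\end{remark}

\section{Hierarchically optimal solutions and ranked matchings}

We now return to problem~\eqref{P0}, in which the flow is real-valued. Here $N$ denotes the total number of nodes, arcs, and scalar constraints. It does not depend on how the constraints are grouped into levels.

\begin{corollary}\label{cor:shift}
Fix a constant $C\ge1$. In problem~\eqref{P0}, suppose that each row of each $A_i$ is a row of the incidence matrix or a unit vector. Suppose also that $f(x)=\sum_e(q_ex_e^2+q'_ex_e)$ on a nonempty box $\dom f=[l,\bar l]$, where $q\ge0$, and that all data are integers of absolute value at most $N^C$. Then, for every $p$, one can deterministically compute in time $N^{1+o(1)}$ a point $x\in\dom f$ such that
\[
\Vert x-x^*\Vert_\infty\le N^{-C},\qquad\Vert(b_i-A_ix)-s^*_i\Vert_\infty\le N^{-C}\quad(i=1,\ldots,p),
\]
where $x^*$ is a hierarchically optimal solution and $s^*$ is the hierarchically optimal shift.
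\end{corollary}
\begin{proof}
Add a root, and add an arc with bounds $\pm N^{C+1}$ from every node to the root. In a circulation of the enlarged graph, each new arc carries the net inflow of its node in the original graph. Every scalar constraint now concerns a single arc. So the $p+1$ functions $\Vert A_ix-b_i\Vert^2$ and $f$ are separable convex quadratics with $O(N)$ terms in total.

Multiply the variables by $K\coloneqq\lceil N^{C+1}\rceil$ and the objectives by $K^2$, and let ${\cal G}$ be the vector of scaled objectives. Restricting the variables to integers gives an instance of~\eqref{L} that satisfies Assumption~\ref{ass:data}. Let $\tilde x$ be the solution provided by Theorem~\ref{thm:main}.

We apply the proximity argument of~\cite{HS90} to the lexicographic order. Among the real lexicographic minimizers of the scaled problem, let $\tilde x^*$ be closest to $\tilde x$ in the $\ell_1$ norm. Decompose $\tilde x^*-\tilde x$ conformally into at most $N$ cycles, and suppose that a cycle $\Delta$ has coefficient at least one. Then $\tilde x+\Delta$ and $\tilde x^*-\Delta$ are feasible, and separable convexity gives the componentwise inequality
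\[
{\cal G}(\tilde x^*-\Delta)-{\cal G}(\tilde x^*)\le{\cal G}(\tilde x)-{\cal G}(\tilde x+\Delta).
\]
The right-hand side is lexicographically nonpositive, and hence so is the left-hand side. Thus $\tilde x^*-\Delta$ is a minimizer closer to $\tilde x$, a contradiction. It follows that $\Vert\tilde x-\tilde x^*\Vert_\infty\le N$, and this includes the new arcs. Dividing by $K$ proves both estimates.
\end{proof}

The same proof covers prioritized inequalities on arc flows or net inflows, with each square replaced by the squared distance to an interval.

We turn to matchings. If each edge has a rank, a \emph{rank-maximal matching} maximizes the number of edges of rank $1$, then the number of rank $2$, and so on~\cite{IKMMP06}. If each vertex ranks its neighbors, a \emph{fair matching} is a maximum matching that minimizes the number of vertices matched at the worst rank, then the number at the second worst rank, and so on~\cite{HKMM16}. If each edge has a real cost, a \emph{lexicographic bottleneck assignment} is a perfect matching whose costs, sorted in nonincreasing order, form a lexicographically minimal sequence~\cite{BR91}.

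\begin{corollary}\label{cor:matching}
In a bipartite graph with $m$ edges and no isolated vertices, a rank-maximal matching and a fair matching can be computed deterministically in time $m^{1+o(1)}$, for any number of ranks. The same holds for a lexicographic bottleneck assignment if the graph has a perfect matching.
\end{corollary}
\begin{proof}
Matchings, and likewise perfect matchings, are the integer flows of a standard network with $O(m)$ arcs. Sort the ranks or costs, and introduce one level for each value that occurs. For rank-maximal matchings, a level maximizes the total flow on the edges of its rank. For bottleneck assignments, a level minimizes the total flow on the edges of its cost, starting with the largest cost. For fair matchings, an additional first level maximizes the cardinality, and each later level minimizes the number of matched endpoints of its rank, starting with the worst. Each edge occurs in at most three levels, so $N=O(m)$, and Theorem~\ref{thm:main} applies.
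\end{proof}

\section{Conclusion}
For network flows with separable convex costs and polynomially bounded integer data, a hierarchy of any depth can be solved over the integers in time almost linear in the size of its description. Three facts lead to this bound. One dual barrier function decreases throughout the hierarchy, its progress pays for a local solution of each level, and logarithmically many rounds of constraint generation turn local solutions into exact optimal faces. For quadratic network problems, the hierarchically optimal shift and solution can therefore be approximated to inverse-polynomial accuracy at essentially the cost of one flow computation.
\par
The result is theoretical. The factor $N^{o(1)}$ is a fixed power of the overheads of the dynamic data structures, and we make no claim about practical performance. We have not treated exact real-valued solutions of the quadratic problem or data of superpolynomial magnitude. It would also be of interest to know whether a similar amortization is possible for constraint matrices that do not come from networks.

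\end{document}
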